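# An index criterion for well-posedness of l-set convex optimization problems under a prescribed variable order structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the strong solutions of an l-set minimization problem on a convex body in $\mathbb R^n$. The objective, a set-valued mapping into $\mathbb R^k$, is perturbed among mappings with compact convex graph, while the variable order is kept fixed. Assume that the ordering cones are half-spaces with Lipschitz normal, that the pairs of points carrying the same cone form a set of zero $(2n-2)$-dimensional measure, and that each weighted problem has a unique optimal decision or a unique optimal outcome. We prove that a closed set of solutions is a limit of perturbed solution sets if and only if it meets every open and closed part of the solution set with nonzero fixed point index. This characterizes Hadamard well-posedness and approximability by uniquely solvable problems. For $n\ge3$, the description holds for a generic smooth half-space order if and only if $k\ge4$. For $k=3$, an isolated solution of index zero can survive all small perturbations.

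*Keywords:* Hadamard well-posedness, l-set optimization, variable order structure, fixed point index, Whitney trick

## 1 Introduction

The set optimization criterion of Kuroiwa [1] compares the values of a set-valued objective as whole sets. A strong solution [2] is a decision whose value dominates every other value. When the acceptable trade-offs change from point to point, the ordering cone becomes a cone mapping, see [3]. Qu and Cheng [4] studied the well-posedness of strong solutions under such an order. They characterized it by measures of noncompactness and by gap functions, and proved it for a class of convex problems whose solution is assumed to be unique.

On a compact feasible set, the subsequential convergence of minimizing sequences considered in [4] follows from continuity. Two questions remain. Which solutions survive a small error in the objective? When can a small change of the objective make the solution unique? For constant orders, sufficient conditions for stability are given in [5, 6] and genericity results in [7]. We know of no necessary and sufficient conditions under a variable order.

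For fixed points, stability was introduced by Fort [8] and Kinoshita [9]. O'Neill [10] showed that on Euclidean polyhedra it is governed by the index; see also [11] for correspondences. His theorem allows arbitrary perturbations of the mapping, and it can fail for the perturbations that a model actually admits. In finite games, a component of index zero can survive all small payoff perturbations [12], and the index is recovered as a criterion by also duplicating strategies [13, 14].

Our solutions are fixed points of a composition. One factor is the order, which assigns a weight vector to each decision. The other assigns to each weight vector its optimal decisions. The order expresses the preferences of the decision maker, so only the second factor is perturbed. We prove a theorem of O'Neill's type for compositions with one prescribed factor (Theorem 11). It yields all possible limits of perturbed solution sets for half-space orders (Theorem 12), and a stability criterion for more general cones (Theorem 14). These results use a condition (T) on the order, which requires $n\ge3$, and the last two also use a condition (R) on the objective. Both are stated in Section 2, and neither can be omitted from Theorem 12.

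The idea of cancelling fixed points along an arc goes back to Wecken [15] and Whitney [16]. Our obstruction for three criteria is in the spirit of Jiang's braid obstructions on surfaces [17]. Brooks [18] treated a different one-sided problem, concerning coincidences of two mappings with a common domain and range.

Throughout, $X\subset\mathbb R^n$ is a compact convex set with nonempty interior, and $\mathbb S$ is the unit sphere of $\mathbb R^k$, where $k\ge2$ is the number of criteria. Compact sets converge in the Hausdorff distance, and $\mathcal H^q$ is the $q$-dimensional Hausdorff measure. Cutoff functions take values in $[0,1]$. Let $\mathcal K$ be the set of mappings $f:X\to2^{\mathbb R^k}$ with nonempty values and compact convex graph. They are convex-like in the sense of [4]. We write $f_j\to f$ if the graphs converge.

For $x\in X$, let $C(x)\neq\mathbb R^k$ be a closed convex cone with nonempty interior. For $f\in\mathcal K$ we consider

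$$(lP)\ \begin{cases} l-\mathrm{Minimize}_C\, f(x)\\ \text{subject to } x\in X,\end{cases}$$

whose set of l-strong minimal solutions is

$$\mathcal F^l(f,C)=\{x\in X:\ f(y)\subset f(x)+C(x),\ \forall\,y\in X\}.$$

We do not impose the upper semi-continuity of $C$ used in [4]. It forces $C(x)\subset C(x_0)$ for $x$ near $x_0$, and would make a half-space valued $C$ constant.

Section 2 introduces the assumptions and the index. Section 3 shows which mappings from weights to decisions come from convex objectives. The fixed point theorem is proved in Section 4 and applied to (lP) in Section 5. Section 6 determines the role of the number of criteria.

## 2 Preliminaries

Put

$$C^+(x)=\{\lambda\in\mathbb S:\ \langle\lambda,v\rangle\ge0,\ \forall\,v\in C(x)\},\qquad Z=\mathrm{cl}\bigcup_{x\in X}C^+(x).$$

The set $C^+(x)$ is a singleton if $C(x)$ is a half-space, and otherwise it contains an arc of a great circle. A *normal field* of $C$ is a continuous $\Lambda:X\to\mathbb S$ with $\Lambda(x)\in C^+(x)$. We call $C$ a *half-space order* if it has a normal field and all its values are half-spaces. For such orders, $C_j\to C$ means uniform convergence of the normal fields.

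For $\lambda\in\mathbb S$, let $G_f(\lambda)$ be the set of minimizers of $(x,v)\mapsto\langle\lambda,v\rangle$ on the graph of $f$. Its projections $\Sigma_f(\lambda)\subset X$ and $P_f(\lambda)\subset\mathbb R^k$ are the sets of *optimal decisions* and *optimal outcomes*. For $\delta>0$, define

$$\begin{aligned}
\mathrm{Fix}(f,\Lambda)&=\{x\in X:\ x\in\Sigma_f(\Lambda(x))\},\\
W_{f,\delta}(\lambda)&=\Big\{x\in X:\ d\Big(x,\ \mathrm{conv}\bigcup_{|\mu-\lambda|<\delta}\Sigma_f(\mu)\Big)<\delta\Big\},\\
U_\delta&=\{x\in X:\ x\in W_{f,\delta}(\Lambda(x))\}.
\end{aligned}$$

The mapping $W_{f,\delta}$ has convex values, and its graph is open in $\mathbb S\times X$.

**Lemma 1.** *(i) $x\in\mathcal F^l(f,C)$ if and only if $x\in\Sigma_f(\lambda)$ for all $\lambda\in C^+(x)$. In particular, $\mathcal F^l(f,C)=\mathrm{Fix}(f,\Lambda)$ for a half-space order.*

*(ii) If $f_j\to f$, $\delta_j\to0$, $\lambda_j\to\lambda$ and $x_j\in W_{f_j,\delta_j}(\lambda_j)$, then all cluster points of $\{x_j\}$ lie in $\Sigma_f(\lambda)$.*

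**Proof:** (i) By separation, $f(x)+C(x)$ is the intersection of the half-spaces $\{v:\langle\lambda,v\rangle\ge\min\langle\lambda,f(x)\rangle\}$, $\lambda\in C^+(x)$.

(ii) Limits of minimizers are minimizers. Hence, for each $\varepsilon>0$ and all large $j$, the sets $\Sigma_{f_j}(\mu)$ with $|\mu-\lambda_j|<\delta_j$ lie in the $\varepsilon$-neighborhood of $\Sigma_f(\lambda)$. This neighborhood is convex. □

Thus $\mathrm{Fix}(f,\Lambda)$ is compact, and $U_\delta$ is an open neighborhood of it in $X$. Moreover, for compact $K\subset X$,

$$K\cap\mathrm{Fix}(f,\Lambda)=\emptyset\ \Longrightarrow\ K\cap U_\delta=\emptyset\ \text{ for small }\delta.\tag{1}$$

Our two assumptions are the following.

**(T)** $\Lambda$ is Lipschitz, and $D=\{(x,y)\in X\times X:\Lambda(x)=\Lambda(y)\}$ satisfies $\mathcal H^{2n-2}(D)=0$.

**(R)** $G_f(\lambda)=\Sigma_f(\lambda)\times P_f(\lambda)$ for each $\lambda\in Z$.

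Since $D$ contains the diagonal, (T) implies $n\ge3$. It holds, for example, if $\Lambda$ is Lipschitz and semialgebraic with fibers of dimension at most $n-3$. Condition (R) holds if for each $\lambda\in Z$ the optimal decision or the optimal outcome is unique. In particular, it holds if the functions $x\mapsto\min\langle\lambda,f(x)\rangle$, $\lambda\in Z$, are strictly convex, or if $f(X)$ is strictly convex.

**Definition 2.** (i) A *$\delta$-selection* of $f$ is a continuous $s:\mathbb S\to\mathrm{int}X$ with $s(\lambda)\in W_{f,\delta}(\lambda)$ for all $\lambda$.

(ii) A *block* is a subset $B$ of $\mathrm{Fix}(f,\Lambda)$ that is open and closed in $\mathrm{Fix}(f,\Lambda)$. Its *index* is the Brouwer degree

$$\mathrm{ind}B=\deg(\mathrm{id}-s\Lambda,\ U\cap\mathrm{int}X,\ 0).$$

Here $U\supset B$ is open in $X$ with $\mathrm{cl}U\cap\mathrm{Fix}(f,\Lambda)=B$, and $s$ is a $\delta$-selection with $\delta$ so small that $U_\delta$ misses $\mathrm{cl}U\setminus U$.

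The $\delta$-selections exist by a partition of unity, and they form a convex set which decreases as $\delta\downarrow0$. All fixed points of $s\Lambda$ lie in $U_\delta\cap\mathrm{int}X$. So (1), homotopy invariance and excision show that the index is well-defined. It is additive. Deforming $s$ to a constant gives $\mathrm{ind}\,\mathrm{Fix}(f,\Lambda)=1$, and hence $\mathrm{Fix}(f,\Lambda)\ne\emptyset$.

**Lemma 3.** *(i) The components of $U_\delta\cap\mathrm{int}X$ are the sets $O=U\cap\mathrm{int}X$, where $U$ is a component of $U_\delta$. The set $U\cap\mathrm{Fix}(f,\Lambda)$ is a block, and its index is $\deg(\mathrm{id}-s\Lambda,O,0)$ for every $\delta$-selection $s$.*

*(ii) Let $\mathrm{ind}B\neq0$, let $f_j\to f$, and let $\Lambda_j:X\to\mathbb S$ be continuous with $\Lambda_j\to\Lambda$ uniformly. Then each neighborhood of $B$ meets $\mathrm{Fix}(f_j,\Lambda_j)$ for large $j$.*

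**Proof:** (i) Each point of $U$ has a neighborhood in $U$ whose intersection with $\mathrm{int}X$ is nonempty and convex. Hence $O$ is connected and dense in $U$. The rest follows because $U$ is open in $X$ and $\mathrm{cl}U\setminus U$ misses $U_\delta$.

(ii) Take $U$ as in Definition 2, with closure in the given neighborhood. Suppose that $\mathrm{cl}U$ misses $\mathrm{Fix}(f_j,\Lambda_j)$ along a subsequence. By (1), there are $\delta_j\to0$ and $\delta_j$-selections $s_j$ of $f_j$ such that $s_j\Lambda_j$ has no fixed point in $\mathrm{cl}U$. Let $s_j'$ be a $\delta_j$-selection of $f$. The two degrees differ, so some $x_j\in\mathrm{cl}U\setminus U$ lies on the segment joining $s_j\Lambda_j(x_j)$ and $s'_j\Lambda(x_j)$. By Lemma 1 (ii), a cluster point of $\{x_j\}$ belongs to $\mathrm{Fix}(f,\Lambda)$, contrary to the choice of $U$. □

**Definition 4.** (i) A closed set $S\subset\mathcal F^l(f,C)$ is *stable* if, whenever $f_j\to f$ in $\mathcal K$, each neighborhood of $S$ meets $\mathcal F^l(f_j,C)$ for large $j$.

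(ii) For a half-space order, (lP) is *Hadamard well-posed* if $f_j\to f$ in $\mathcal K$ implies $\mathcal F^l(f_j,C)\to\mathcal F^l(f,C)$.

**Remark 5.** For a half-space order, compactness makes every $f\in\mathcal K$ well-posed in the sense of [4, Definition 8], with $e=-\Lambda$. Therefore (lP) is well-posed in Tykhonov's sense, meaning that all minimizing sequences converge to one point, exactly when its solution is unique.

We use Rademacher's theorem, the area formula and the following facts, see [19, Chapters 7 and 8].

(m1) If $\mathcal H^q(A)=0$, then $\mathcal H^{q+r}(A\times\mathbb R^r)=0$, and every locally Lipschitz image of $A$ is $\mathcal H^q$-null.

(m2) If $\mathcal H^q(A)=0$, $r\le q$ and $\phi:A\to\mathbb R^r$ is locally Lipschitz, then $\mathcal H^{q-r}(\phi^{-1}(a))=0$ for almost every $a$.

(m3) If $A$ is compact and $\mathcal H^q(A)>0$, then $\mathcal H^{2q}(A\times A)>0$. This follows by taking the product of a Frostman measure on $A$ with itself.

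**Lemma 6.** *Let $\Theta_t:\mathbb R^N\to\mathbb R^r$ be surjective affine mappings depending smoothly on $t$ in an open set $T\subset\mathbb R^q$, $q\le r$. If $A\subset\mathbb R^r$ and $\mathcal H^{r-q}(A)=0$, then almost every $p\in\mathbb R^N$ satisfies $\Theta_t(p)\notin A$ for all $t\in T$.*

**Proof:** Locally in $t$, the point $p$ is a smooth function of $t$, of $\Theta_t(p)$ and of $N-r$ of its own coordinates. The set $T\times A\times\mathbb R^{N-r}$ is $\mathcal H^N$-null, and (m1) applies. □

## 3 The relations between convex objectives and selections

Convexity of a set-valued objective places almost no restriction on its optimal decisions. The objectives constructed here are genuinely set-valued.

**Lemma 7.** *(i) Let $\Sigma:Z\to2^X$ have closed graph and nonempty convex values. Then $\Sigma=\Sigma_f$ on $Z$ for some $f\in\mathcal K$ satisfying (R).*

*(ii) Let $f\in\mathcal K$ satisfy (R), and let $s_j$ be $\delta_j$-selections of $f$ with $\delta_j\to0$. Then there are $f_j\to f$ in $\mathcal K$ with $\Sigma_{f_j}(\lambda)=\{s_j(\lambda)\}$ for all $\lambda\in Z$. If $f$ is continuous, then also $f_j(x)\to f(x)$ uniformly on $X$.*

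**Proof:** (i) Take as graph the convex hull of the compact set

$$(X\times\{0\})\cup\{(x,-\lambda):\ \lambda\in Z,\ x\in\Sigma(\lambda)\}.$$

Then $G_f(\lambda)=\Sigma(\lambda)\times\{-\lambda\}$ for $\lambda\in Z$.

(ii) Choose smooth strictly convex bodies $Q_j\to f(X)$ with $f(X)\subset\mathrm{int}Q_j$. Let $v_j(\lambda)$ be the minimizer of $\langle\lambda,\cdot\rangle$ on $Q_j$. The mapping $v_j$ is continuous and injective on $\mathbb S$. Define

$$\mathrm{Graph}f_j=\mathrm{conv}\big(\mathrm{Graph}f\cup\{(s_j(\lambda),v_j(\lambda)):\lambda\in Z\}\big).$$

For $\lambda\in Z$, the only minimizer of $\langle\lambda,v\rangle$ on the generating set is $(s_j(\lambda),v_j(\lambda))$. The same is then true on its convex hull.

Let $\lambda_j\to\lambda$ in $Z$. Cluster points of $s_j(\lambda_j)$ lie in $\Sigma_f(\lambda)$ by Lemma 1 (ii), and those of $v_j(\lambda_j)$ lie in $P_f(\lambda)$. By (R) and compactness, the added points approach $\mathrm{Graph}f$ uniformly. This graph is convex, so $f_j\to f$. Consequently $f_j(x)$ contains $f(x)$ and lies within $\varepsilon_j$ of $\bigcup_{|y-x|\le\varepsilon_j}f(y)$, where $\varepsilon_j\to0$. This gives the last assertion. □

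## 4 Fixed points of a composition with one prescribed factor

In this section $\Lambda$ satisfies (T). Let $W:\mathbb S\to2^{\mathrm{int}X}$ have nonempty convex values and open graph. A *selection* means a continuous selection of $W$. The fixed points of $s\Lambda$, for any selection $s$, lie in the open set

$$\Omega=\{x\in X:\ x\in W(\Lambda(x))\}.$$

For a component $O$ of $\Omega$, the number $d(O)=\deg(\mathrm{id}-s\Lambda,O,0)$ is independent of $s$. It vanishes for all but finitely many $O$.

A *root* of $s$ is a point $\lambda$ with $\Lambda(s(\lambda))=\lambda$. The mapping $\Lambda$ sends the fixed points of $s\Lambda$ bijectively onto the roots. A fixed point $z$ is *regular* if $\Lambda$ has a derivative $J$ at $z$ and

$$s(\lambda)=z+M(\lambda-\Lambda(z))+o(|\lambda-\Lambda(z)|),\qquad\det(I-MJ)\ne0,$$

for some linear $M:\mathbb R^k\to\mathbb R^n$. Such a point is isolated, and the local degree of $\mathrm{id}-s\Lambda$ there is the sign of this determinant.

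**Lemma 8.** *(i) Each fiber of $\Lambda$ is $\mathcal H^{n-1}$-null.*

*(ii) The points at which $\Lambda$ has a derivative of rank at least two are dense in $X$.*

*(iii) Let $O\subset\mathrm{int}X$ be open and connected, and let $z_0,z_1\in O$ with $\Lambda(z_0)\neq\Lambda(z_1)$. Let $E\subset\mathbb S$ be finite and let $J:\mathbb R^n\to\mathbb R^k$ be linear and nonzero. Then there are a smooth $\gamma:\mathbb R\to\mathbb R^n$ and a compact interval $T$, containing $[0,1]$ in its interior, such that*

$$\gamma(T)\subset O,\quad\gamma(0)=z_0,\quad\gamma(1)=z_1,\quad J\gamma'(1)\ne0.$$

*Moreover, $\lambda_t=\Lambda(\gamma(t))$ is injective on $T$, $\lambda_t\notin E$ for $t\neq0,1$, and*

$$N=\{(t,y)\in(0,1)\times X:\ \Lambda(y)=\lambda_t\}\quad\text{satisfies}\quad\mathcal H^{n-1}(N)=0.\tag{2}$$

**Proof:** (i) The square of a fiber lies in $D$, so (m3) applies.

(ii) Fix an open ball in $X$. By Lemma 6 with $q=2$ and $A=D$, the mapping $u\mapsto\Lambda(c+u_1a+u_2b)$ is injective on the unit circle for some $a,b,c$ with $\{c+u_1a+u_2b:|u|\le1\}$ inside the ball. By extension and approximation, there is a smooth $\phi:\mathbb R^k\to\mathbb R^2$ such that

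$$g(u)=\phi(\Lambda(c+u_1a+u_2b))$$

satisfies $|g(u)-u|<1/2$ for $|u|=1$. This inequality survives small changes of $c$. By the theorems of Rademacher and Fubini, we may thus assume that $\Lambda$ is differentiable at $c+u_1a+u_2b$ for almost every $u$ in the unit disc. The image of $g$ contains a disc. By the area formula, its derivative has rank two on a set of positive measure, and (ii) follows.

(iii) Add $\Lambda(z_0)$ and $\Lambda(z_1)$ to $E$. Take a smooth $\gamma_0$ which joins $z_0$ to $z_1$ in $O$ over $[0,1]$, choose $T$ with $\gamma_0(T)\subset O$, and put

$$\gamma(t)=\gamma_0(t)+t(1-t)(a+tb)$$

with small $a,b\in\mathbb R^n$. For distinct $t,t'\notin\{0,1\}$, the mapping $(a,b)\mapsto(\gamma(t),\gamma(t'))$ is surjective. Apply Lemma 6 with $q=2$, $A=D$, and with $q=1$, $A=\Lambda^{-1}(E)$. It gives the injectivity and the avoidance of $E$ for almost every $(a,b)$. Also $J\gamma'(1)\ne0$ for almost every $(a,b)$.

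Fix $b$ for which these properties hold for almost every $a$. On the $\mathcal H^{2n-1}$-null set $(0,1)\times D$, consider

$$(t,x,y)\mapsto\frac{x-\gamma_0(t)}{t(1-t)}-tb.$$

The set $N$ is a projection of its fiber over $a$. Hence (2) holds for almost every $a$ by (m2). □

**Lemma 9.** *Let $s$ be a Lipschitz selection and $z$ a regular fixed point of $s\Lambda$. Let $\hat s$ be Lipschitz near $\Lambda(z)$, and let $z$ be a regular fixed point of $\hat s\Lambda$ with the same local degree. Then $s$ can be changed in an arbitrarily small neighborhood of $\Lambda(z)$ into a Lipschitz selection which equals $\hat s$ near $\Lambda(z)$ and gives the same fixed points.*

**Proof:** Put $\bar\lambda=\Lambda(z)$. Write $s$ and $\hat s$ as $z+M_i(\lambda-\bar\lambda)+r_i(\lambda)$, $i=0,1$, with $r_i=o(|\lambda-\bar\lambda|)$. If $V_J$ is the range of $J$, then

$$\det(I-MJ)=\det(I-JM|_{V_J}),$$

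and $M\mapsto JM|_{V_J}$ is a linear surjection onto the endomorphisms of $V_J$. So the matrices $M$ for which this determinant has a given sign form a connected open set. Join $M_0$ to $M_1$ in it by a polygonal path $M_\sigma$, and put

$$s^\sigma(\lambda)=z+M_\sigma(\lambda-\bar\lambda)+(1-\sigma)r_0(\lambda)+\sigma r_1(\lambda).$$

For $\lambda$ near $\bar\lambda$, the point $x=s^\sigma(\lambda)$ lies in $W(\lambda)$ and is near $z$. If $\Lambda(x)=\lambda$, then $(I-M_\sigma J)(x-z)=o(|x-z|)$ uniformly in $\sigma$, which forces $x=z$. It remains to take $s^{\chi(\lambda)}(\lambda)$, where $\chi$ is a Lipschitz cutoff with small support, equal to one near $\bar\lambda$. □

The next lemma is the main step. We deform the selection until it takes its values in a curve, and the cancellation then becomes one-dimensional.

**Lemma 10.** *Let $s$ be a Lipschitz selection with finitely many roots. Let $z_0,z_1$ be regular fixed points of local degrees $+1,-1$ in the same component $O$ of $\Omega$. Then there is a Lipschitz selection whose roots are those of $s$ other than $\Lambda(z_0),\Lambda(z_1)$, and which equals $s$ near these remaining roots.*

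**Proof:** The derivative $J$ of $\Lambda$ at $z_1$ is nonzero, because the local degree is $-1$. Take $\gamma$, $T$ and $\lambda_t$ from Lemma 8 (iii), with $E$ the set of roots. Put $A=\{\lambda_t:0\le t\le1\}$.

*Step 1: the endpoints.* Choose $\ell\in\mathbb R^k$ with $\langle\ell,J\gamma'(1)\rangle=2$. Define $\theta_0(\lambda)=0$ near $\lambda_0$ and $\theta_0(\lambda)=1+\langle\ell,\lambda-\lambda_1\rangle$ near $\lambda_1$. For $\gamma\theta_0$, the determinants $\det(I-MJ)$ at $z_0$ and $z_1$ are $1$ and $-1$. By Lemma 9, we may assume that $s=\gamma\theta_0$ near $\lambda_0$ and $\lambda_1$.

Choose $\kappa>0$ such that $t'\in T$ and $\gamma(t')\in W(\lambda_t)$ whenever $t\in[0,1]$ and $|t'-t|\le3\kappa$. By Tietze's theorem, there is a continuous $\tau:\mathbb S\to[0,1]$ with $\tau(\lambda_t)=t$ for $t\in[0,1]$. Put

$$\theta=\chi_0\theta_0+(1-\chi_0)(\tau-\kappa),$$

where $\chi_0$ is a Lipschitz cutoff equal to one near $\lambda_0$ and $\lambda_1$. The difference $t-\theta_0(\lambda_t)$ equals $t$ near $t=0$, and equals $(1-t)(1+o(1))$ near $t=1$. If the support of $\chi_0$ is small, it follows that

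$$0<t-\theta(\lambda_t)\le\kappa\ \ (0<t<1),\qquad\theta(\lambda_0)=0,\quad\theta(\lambda_1)=1.\tag{3}$$

Since $\lambda_t$ is injective on the compact interval $T$, every sufficiently small open neighborhood $V$ of $A$ satisfies

$$t<\theta(\lambda_t)\quad\text{if }t\in T\setminus[0,1]\text{ and }\lambda_t\in V.\tag{4}$$

By the choice of $\kappa$, we may also require

$$\theta(\lambda)+\rho\in T,\quad\gamma(\theta(\lambda)+\rho)\in W(\lambda)\qquad(\lambda\in V,\ 0\le\rho\le2\kappa).\tag{5}$$

*Step 2: deformation into the curve.* Put $s_1=\gamma\theta$. For $0<t<1$, the point $\lambda_t$ is not a root of $s$, by the choice of $E$. It is not a root of $s_1$, by (3) and injectivity. For $c\in\mathbb R^n$ and $\sigma\in[0,1]$, define

$$H(\lambda,\sigma)=(1-\sigma)s(\lambda)+\sigma s_1(\lambda)+\sigma(1-\sigma)|s(\lambda)-s_1(\lambda)|\,c.$$

For small $c$ we have $H(\lambda,\sigma)\in W(\lambda)$ on $A\times[0,1]$.

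Suppose that $0<t<1$ and that $y=H(\lambda_t,\sigma)$ satisfies $\Lambda(y)=\lambda_t$. Then the coefficient of $c$ is nonzero, since otherwise $y$ equals $s(\lambda_t)$ or $s_1(\lambda_t)$. Both of these are Lipschitz in $t$. Solving for $c$ therefore expresses it as a locally Lipschitz function of $(t,y,\sigma)$ on a subset of $N\times(0,1)$. By (2) and (m1), such vectors $c$ form a null set. Fix a small $c$ outside it.

Near $\lambda_0$ and $\lambda_1$ we have $H(\lambda,\sigma)=s(\lambda)$. On the rest of $A$ we use compactness. After shrinking $V$, we obtain

$$H(\lambda,\sigma)\in W(\lambda),\quad\Lambda(H(\lambda,\sigma))\ne\lambda\qquad(\lambda\in V\setminus\{\lambda_0,\lambda_1\},\ 0\le\sigma\le1).\tag{6}$$

*Step 3: cancellation.* Take continuous cutoffs $\chi_1,\chi_2$ supported in $V$, with $\chi_2=1$ on $A$ and $\chi_1=1$ on the support of $\chi_2$. Define

$$\tilde s(\lambda)=\begin{cases}\gamma(\theta(\lambda)+2\kappa\chi_2(\lambda)),&\lambda\in\mathrm{supp}\,\chi_2,\\ H(\lambda,\chi_1(\lambda)),&\chi_2(\lambda)=0.\end{cases}$$

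Both formulas give $s_1$ on the overlap. By (5) and (6), $\tilde s$ is a selection, and it equals $s$ outside $\mathrm{supp}\,\chi_1$.

Suppose that $\lambda\in V$ is a root of $\tilde s$. By (6), $\chi_2(\lambda)>0$. Hence $\lambda=\lambda_t$ for

$$t=\theta(\lambda)+2\kappa\chi_2(\lambda)\in T.$$

If $t\in[0,1]$, then $t-\theta(\lambda_t)=2\kappa$, contrary to (3). Otherwise $t>\theta(\lambda_t)$ contradicts (4). So $\tilde s$ has no root in $V$, whereas the roots of $s$ in $V$ are exactly $\lambda_0$ and $\lambda_1$.

Finally, let $\chi_3$ be a Lipschitz cutoff supported in $V$ and equal to one on $\mathrm{supp}\,\chi_1$. If $p$ is Lipschitz and uniformly close to $\tilde s-s$, then $s+\chi_3p$ is the required selection. □

**Theorem 11.** *Assume (T). Let $a_1,\dots,a_p\in\Omega$ be distinct, and let $m_1,\dots,m_p$ be integers with*

$$\sum_{a_i\in O}m_i=d(O)\quad\text{for every component }O\text{ of }\Omega.$$

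*For each $\varepsilon>0$ there is a Lipschitz selection $s$ such that $s\Lambda$ has exactly $p$ fixed points $b_1,\dots,b_p$, where $|b_i-a_i|<\varepsilon$ and $b_i$ has local degree $m_i$.*

**Proof:** By Lemma 8 (i) and (ii), choose $b_i$ within $\varepsilon$ of $a_i$ and in the same component, so that the values $\Lambda(b_i)$ are distinct and $\Lambda$ has a derivative $J_i$ of rank at least two at $b_i$.

Take a plane $\Pi_i\subset\mathbb R^n$ through the origin on which $J_i$ is injective, and identify it with $\mathbb C$. Choose a linear $L_i:\mathbb R^k\to\Pi_i$ such that $Q_i=L_iJ_i$ is a projection onto $\Pi_i$. Let $\psi_m(re^{\mathrm i\alpha})=re^{\mathrm im\alpha}$. Near $\Lambda(b_i)$, define

$$s_0(\lambda)=b_i+\zeta-\psi_{m_i}(\zeta),\qquad\zeta=L_i(\lambda-\Lambda(b_i)).$$

Then

$$(\mathrm{id}-s_0\Lambda)(b_i+h)=(h-Q_ih)+\psi_{m_i}(Q_ih)+o(|h|).$$

So $b_i$ is an isolated fixed point of local degree $m_i$. Extend these germs to a Lipschitz selection $s_0$ by a partition of unity.

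Choose closed neighborhoods $V_i$ of $\Lambda(b_i)$ containing no other root of $s_0$. Let $\chi$ be a Lipschitz cutoff which vanishes near each $\Lambda(b_i)$ and equals one outside $\bigcup V_i$. Put

$$s=(1-\chi)s_0+\chi(g+c),$$

where $g:\mathbb R^k\to\mathbb R^n$ is smooth and close to $s_0$ on $\mathbb S$, and $c$ is small. This is a selection with no new roots in the sets $V_i$. The fixed points other than the $b_i$ solve $x-g(\Lambda(x))=c$. For almost every $c$ they are all regular, by Rademacher's theorem and the area formula. The fixed point set is then compact and discrete, hence finite.

In each component $O$, the local degrees of these additional points add up to $d(O)-\sum_{a_i\in O}m_i=0$. Lemma 10 removes them in pairs. □

## 5 Well-posedness of l-set convex optimization problem

We can now describe all limits of perturbed solution sets. In particular, changing the objective alone produces every limit that can be produced by changing the order as well.

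**Theorem 12.** *Let $C$ be a half-space order whose normal field satisfies (T), and let $f\in\mathcal K$ satisfy (R). For a nonempty closed set $S\subset X$, the following are equivalent:*

*(i) $\mathcal F^l(f_j,C)\to S$ for some $f_j\to f$ in $\mathcal K$;*

*(ii) $\mathcal F^l(f_j,C_j)\to S$ for some $f_j\to f$ in $\mathcal K$ and some half-space orders $C_j\to C$;*

*(iii) $S\subset\mathcal F^l(f,C)$, and $S$ meets every block of nonzero index.*

*In (i) the sets $\mathcal F^l(f_j,C)$ can be taken finite, and with as many points as $S$ if $S$ is finite. If $f$ is continuous, then $f_j$ can also be taken to converge uniformly on $X$.*

**Proof:** The implication (i) ⇒ (ii) is trivial, and (ii) ⇒ (iii) follows from Lemmas 1 and 3 (ii).

(iii) ⇒ (i) Fix $j$, and use Section 4 with $W=W_{f,1/j}\cap\mathrm{int}X$. By Lemma 3 (i), $S$ meets each of the finitely many components $U$ of $U_{1/j}$ with $d(U\cap\mathrm{int}X)\neq0$. Choose a finite $1/j$-dense set $S_j\subset S$ meeting all of them. If $S$ is finite, take $S_j=S$.

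Move the points of $S_j$ by less than $1/j$, within their components, to distinct points $a_i\in\mathrm{int}X$. Since each component of nonzero degree contains some $a_i$, integers $m_i$ as in Theorem 11 exist. That theorem gives a $1/j$-selection $s_j$ such that the fixed point set of $s_j\Lambda$ has as many points as $S_j$ and is within Hausdorff distance $3/j$ of $S$. By Lemmas 7 (ii) and 1 (i), these sets are $\mathcal F^l(f_j,C)$ for suitable $f_j\to f$. □

**Corollary 13.** *Under the assumptions of Theorem 12:*

*(i) (lP) is Hadamard well-posed if and only if every nonempty relatively open subset of $\mathcal F^l(f,C)$ contains a block of nonzero index.*

*(ii) $f$ is a limit of objectives in $\mathcal K$ with a unique solution if and only if no two disjoint blocks both have nonzero index. This holds whenever $\mathcal F^l(f,C)$ is connected.*

*(iii) If $\mathcal F^l(f,C)$ has finitely many components, then the least number of solutions attainable by arbitrarily small perturbations of $f$ is the number of components with nonzero index.*

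**Proof:** (i) Every sequence of solution sets has a convergent subsequence. So (lP) is Hadamard well-posed exactly when no proper closed subset of $\mathcal F^l(f,C)$ satisfies Theorem 12 (iii). Pass to complements.

(ii) Necessity follows from Lemma 3 (ii). Conversely, let $B$ and $B'$ have nonzero index. The block $B\setminus B'$ is disjoint from $B'$, so its index is zero. Hence $B\cap B'$ has nonzero index. By compactness, all blocks of nonzero index have a common point $\bar x$. Apply Theorem 12 to $S=\{\bar x\}$.

(iii) Each component is a block, and Lemma 3 (ii) gives the lower bound. For the upper bound, let $S$ consist of one point from each component of nonzero index. □

Next we allow cones that are not half-spaces. Let $X_H$ be the set of $x$ for which $C(x)$ is a half-space, and let $X_H^\circ$ be its interior relative to $X$.

**Theorem 14.** *Let $C$ have closed graph and a normal field $\Lambda$ satisfying (T), and let $f\in\mathcal K$ satisfy (R). A closed set $S\subset\mathcal F^l(f,C)$ is stable if and only if, for every neighborhood $V$ of $S$, the set $V\cap X_H^\circ$ contains a block of nonzero index.*

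*In particular, an isolated solution is stable if and only if all cones near it are half-spaces and its index is nonzero.*

**Proof:** On $X_H$, the sets $\mathcal F^l(f_j,C)$ and $\mathrm{Fix}(f_j,\Lambda)$ coincide for every $f_j\in\mathcal K$. Sufficiency therefore follows from Lemma 3 (ii).

Suppose that $V\cap X_H^\circ$ contains no block of nonzero index. Let $K\subset V$ be a compact neighborhood of $S$ in $X$. Since $C$ has closed graph and proper values, $X_H$ is closed. So $K'=K\cap X_H$ is compact.

By Lemma 3 (i), no component of $U_{1/j}$ with nonzero degree is contained in $K'$. Otherwise its block would lie in $V\cap X_H^\circ$. We can therefore apply Theorem 11 with all $a_i$ outside $K'$. It gives a $1/j$-selection $s_j$ such that $s_j\Lambda$ has no fixed point in $K'$.

These properties survive small uniform changes of $s_j$. Approximate $s_j$ by a polynomial mapping of degree at most $q$, and add $\varepsilon\sum_{i=1}^k\lambda_i^{q+i}$ to its first coordinate, with small $\varepsilon>0$. On any great circle, this coordinate is a trigonometric polynomial of exact degree $q+i$, where $i$ is the last index for which the coordinate $\lambda_i$ does not vanish identically. Hence we may assume that $s_j$ is constant on no arc of a great circle.

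Take $f_j\to f$ from Lemma 7 (ii). If $x\in\mathcal F^l(f_j,C)$, then $s_j\equiv x$ on $C^+(x)$ by Lemma 1 (i). Thus $x\in X_H$ and $s_j\Lambda(x)=x$, so $x\notin K$. Therefore $S$ is not stable. □

Theorem 12 is false without (R), as the next example shows.

**Example 15.** Here and below, $\mu\in\mathbb R^{k-1}$ is identified with $(\mu,1)/|(\mu,1)|\in\mathbb S$, and $C$ is the half-space order with normal field $\Lambda$. Let $n\ge3$, $k=n+1$ and $X=[-1,1]^n$. Write $x=(x_1,x')$ and put

$$\Lambda(x)=(x_1|x'|,\ x'),\qquad f(x)=\{(x_1,0,\dots,0)\}.$$

Distinct points have the same normal only if both lie on the $x_1$-axis, so (T) holds. The solution set $\{x:x_1|x'|=0\}$ is connected. Thus $S=\{(1,0),(-1,0)\}$ satisfies Theorem 12 (iii).

Let $f_j\to f$ have solutions $a_j\to(1,0)$ and $b_j\to(-1,0)$, with optimal outcomes $v_j\in f_j(a_j)$ and $w_j\in f_j(b_j)$. Then $v_j-w_j\to(2,0,\dots,0)$, and the two optimality inequalities give

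$$0\ge\langle(\Lambda(a_j)-\Lambda(b_j),0),\ v_j-w_j\rangle=(2+o(1))(|a_j'|+|b_j'|).$$

So $a_j$ and $b_j$ lie on the axis for large $j$. Since $\Sigma_{f_j}(0)$ is convex, the whole segment between them consists of solutions. Hence $S$ is not a limit of solution sets.

## 6 The role of the number of criteria

Give $C^\infty(\mathbb R^n,\mathbb S)$ the Whitney topology. Each of its elements defines a half-space order on $X$.

**Theorem 16.** *Let $n\ge3$. Consider the set of $\Lambda\in C^\infty(\mathbb R^n,\mathbb S)$ for which (i) and (iii) of Theorem 12 are equivalent for all $f\in\mathcal K$ satisfying (R) and all nonempty closed $S\subset X$. This set is residual if $k\ge4$. It is not dense if $k=2$ or $k=3$.*

**Proof:** By the multijet transversality theorem [20, Theorem II.4.13], for a residual set of $\Lambda$ the mapping $(x,y)\mapsto(\Lambda(x),\Lambda(y))$, $x\neq y$, is transverse to the diagonal of $\mathbb S\times\mathbb S$. Then $D$ lies in the union of the diagonal of $X\times X$ and a possibly empty manifold of dimension $2n-k+1$. For $n\ge3$ and $k\ge4$, both dimensions are at most $2n-3$. So (T) holds and Theorem 12 applies. The cases $k=2$ and $k=3$ are Examples 17 and 18. □

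After an affine change of variables, we assume in the examples that $X\supset[-5,5]^n$.

**Example 17.** Let $k=2$, and let $\Lambda$ be continuous with $|\Lambda(x)-\sin x_1|<1/2$ on $X$. There are points $a,b\in X$ with $a_1<-\pi/2$, $b_1>\pi/2$ and $\Lambda(a)=\Lambda(b)=0$. The objective $f\equiv\{0\}$ satisfies (R) and has solution set $X$. So $S=\{a,b\}$ satisfies Theorem 12 (iii).

Suppose that $\mathcal F^l(f_j,C)\to S$, and take solutions $a_j\to a$, $b_j\to b$. The graph of $\Sigma_{f_j}$ over the closed interval between $\Lambda(a_j)$ and $\Lambda(b_j)$ is compact with convex fibers, hence connected. For large $j$, this interval lies in $(-1/2,1/2)$ and the slab $|x_1|\le\pi/2$ contains no solution. At a point $(\mu,x)$ of the graph, take the sign of $\Lambda(x)-\mu$ inside the slab and the sign of $x_1$ outside it. This function is continuous and takes both values $\pm1$, a contradiction.

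For $k=3$, write $x=(\zeta,x'')$ with $\zeta=x_1+\mathrm ix_2$, and put

$$\Lambda^0(x)=(x_1^2,x_2).$$

Fix a loop $\omega$ in $\{|\zeta|\le3\}$, based at $2\mathrm i$ and at distance at least $1/2$ from $\pm1$, which represents the commutator of the two generators of $\pi_1(\mathbb C\setminus\{\pm1\})$. Its winding numbers about $1$ and $-1$ are zero, but it is not contractible in $\mathbb C\setminus\{\pm1\}$.

We also use the following consequence of (1). If $S$ is not stable, then there are a neighborhood $U$ of $S$, objectives $f_j\to f$, numbers $\delta_j\to0$ and $\delta_j$-selections $s_j=(\zeta_j,s_j'')$ of $f_j$ such that

$$s_j\Lambda\ \text{ has no fixed point in }U.\tag{7}$$

**Example 18.** *Two solutions of index zero that cannot be removed together.* Let $\Lambda$ be sufficiently $C^1$-close to $\Lambda^0$ on $X$, and put $\mu^0=(1,0)$. By the implicit function theorem, there is $r>0$ with the following property. For $|\mu-\mu^0|\le r$ and $|x''|\le r$, the equation $\Lambda(\zeta,x'')=\mu$ has exactly two solutions $\zeta=a_\pm(\mu,x'')$ with $|\zeta|\le4$. They are continuous and lie within $1/100$ of $\pm1$.

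Parametrize $\omega$ by the unit circle. Lemma 7 (i) gives $f$ satisfying (R) with

$$\Sigma_f(\mu^0)=\{(\zeta,0):|\zeta|\le3\},\qquad\Sigma_f(\mu)=\Big\{\Big(\omega\Big(\frac{\mu-\mu^0}{|\mu-\mu^0|}\Big),0\Big)\Big\}\quad(\mu\in Z\setminus\{\mu^0\}).$$

The points $z_\pm=(a_\pm(\mu^0,0),0)$ are solutions. All other solutions lie on the loop, so $z_\pm$ are isolated.

To compute their indices, project a $\delta$-selection onto the plane $x''=0$. For small $\delta$ this does not change the degree, by Lemma 1 (ii). The degree then reduces to a winding number on a small circle about $z_\pm$ in that plane. Up to sign, it is the winding number of $\omega$ about $\pm1$. Both indices are therefore zero.

Suppose that $S=\{z_+,z_-\}$ is not stable, and take $U$ and $s_j$ as in (7). Decrease $r$ so that all points $(a_\pm(\mu,x''),x'')$ lie in $U$. By Lemma 1 (ii), $s_j''\to0$ uniformly on the disc $|\mu-\mu^0|\le r$, and $\zeta_j\to\omega$ uniformly on its boundary. By (7), for large $j$ the value $\zeta_j(\mu)$ differs from both $a_\pm=a_\pm(\mu,s_j''(\mu))$. Hence

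$$\mu\mapsto\frac{2\zeta_j(\mu)-a_+-a_-}{a_+-a_-}$$

maps the disc into $\mathbb C\setminus\{\pm1\}$. On the boundary it is within $1/4$ of $\omega$, so $\omega$ is contractible, a contradiction.

Thus $S$ is stable. The closed set $\mathcal F^l(f,C)\setminus S$ satisfies (iii) of Theorem 12, but not (i).

**Example 19.** *A stable isolated solution of index zero.* Let $\Lambda=\Lambda^0$. For $\mu\in Z$, write $(\sqrt{\mu_1},\mu_2)=r(\sin\alpha,\cos\alpha)$ with $r\ge0$ and $0\le\alpha\le\pi$. Parametrize $\omega$ by $[\pi/6,5\pi/6]$. Put $\beta(\alpha)=\omega(\alpha)\sin\alpha$ on this interval and $\beta(\alpha)=\mathrm i$ elsewhere. Let $s(\mu)$ be the point of $X$ nearest to

$$(\mathrm i\mu_2+r\beta(\alpha),\ 0).$$

The mapping $s$ is continuous, so Lemma 7 (i) gives $f$ with $\Sigma_f=\{s\}$ on $Z$. Near the origin,

$$x-s\Lambda(x)=\big(r(\pm\sin\alpha-\beta(\alpha)),\ x''\big),$$

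with the sign of $x_1$. The two loops $\pm\sin\alpha-\beta(\alpha)$ avoid zero and have winding number zero. So the origin is an isolated solution of index zero.

Suppose that it is not stable, and take $U$ and $s_j$ as in (7). Then $s_j\to s$ uniformly on $Z$. Fix a small $r_0>0$ and then a large $j$, so that $s_j$ maps $\{r\le r_0\}$ into $U$. By (7), the function $g(\mu)=\zeta_j(\mu)-\mathrm i\mu_2$ differs from $\pm\sqrt{\mu_1}$ on this set. In particular $g\ne0$ where $\mu_1=0$. Hence $|g|>2\sqrt{\mu_1}$ where $\mu_1\le\varepsilon$, for some small $\varepsilon>0$.

The function $g/\sqrt{\mu_1}$ maps the topological disc $\{r\le r_0,\ \mu_1\ge\varepsilon\}$ into $\mathbb C\setminus\{\pm1\}$. On the boundary arc $r=r_0$, $\pi/6\le\alpha\le5\pi/6$, it is within $1/4$ of $\omega$. On the rest of the boundary its modulus exceeds $3/2$. Thus $\omega$ is homotopic to a loop in $\{|\zeta|>3/2\}$. That loop has winding number zero about $1$, so it is contractible, a contradiction.

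In this example $\mathcal H^{2n-2}(D)$ is finite. Hence zero measure in (T) cannot be weakened to finite measure in Theorems 12 and 14.
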